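# Constrained OWA Aggregation with Arbitrary Linear Constraints: How Many Permutations Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a single linear constraint, one ordering of the variables, the same for all weights, turns the maximization of an ordered weighted average (OWA) into a linear program. We determine how much of this survives under any number of constraints with coefficients of any sign. Suppose that the feasible set is bounded and that the largest feasible values of the $n$ nonnegative variables are within a factor $n$ of each other. Then one permutation serves all nonnegative weights up to a factor $O(\sqrt{\log n\log\log n})$, two permutations up to $O(\sqrt{\log n})$, and polynomially many up to $2+\varepsilon$. All three bounds are best possible in the worst case. In particular, a factor $2-\varepsilon$ may require $n^{\Omega(\log n)}$ permutations. These bounds concern existence, not the time needed to find the permutations. For minimization, every single permutation may lose a factor of order $n$, already with six 0–1 constraints.

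**Keywords:** OWA operators · Constrained OWA aggregation · Rearrangement inequality · Simultaneous approximation

## 1 Introduction

Yager introduced the OWA operators in [18] and posed the problem of maximizing them under linear constraints in [19]. For nondecreasing weights this is a linear program [16]. For general weights it becomes one only after an ordering of the variables is fixed, and there are $n!$ orderings.

The known analytical solutions rest on finding the right ordering in advance. Carlsson, Fullér and Majlender [1] treated one constraint with equal coefficients. Coroianu and Fullér treated one arbitrary constraint, for the maximum in [3] and for the minimum in [4], by sorting its coefficients. The resulting permutation does not depend on the weights. At the end of [4] they ask for an extension to several constraints and name the obstacle: in general, no permutation sorts all the rows. The case where one does was solved in [5].

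We study what can be achieved when no such permutation exists. Fix a set of permutations, knowing only the constraints. When the weights are given, solve one linear program per permutation and keep the best result. The *loss* of the set is the worst ratio between the true maximum and this result. Consider bounded problems in which the largest feasible values of the variables are within a factor $n$ of each other. We prove that the best attainable loss, in the worst case, is as follows.

| Number of permutations | Loss |
|---|---|
| $1$ | $\Theta(\sqrt{\log n\log\log n})$ |
| from $2$ to any fixed power of $\log n$ | $\Theta(\sqrt{\log n})$ |
| from $n^{C_\varepsilon}$ to $n^{c_\varepsilon\log n}$, for large $n$ | between $2-\varepsilon$ and $2+\varepsilon$ |
| $n^{C_\varepsilon\log n}$ | at most $1+\varepsilon$ |

The upper bounds do not depend on the number of constraints. The third row also gives an approximate counterpart of the formula in [3]: up to a factor $2+\varepsilon$, the optimal value is the maximum of polynomially many linear functions of the weights.

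The closest results on serving many objectives at once assume convexity or concavity. Goel and Meyerson [7] approximate all symmetric concave profits, or convex costs, by one solution. A construction of Chakrabarty and Swamy [2] gives polynomially many solutions that minimize all OWA operators with nonincreasing weights within $1+\varepsilon$. Gupta, Moondra and Singh [8] obtain much smaller sets for a fixed number of covering constraints by counting orderings. Arbitrary weights behave differently, since they may be concentrated on one position, which then cannot be replaced by a neighbouring one. Such weights already express the min-max selecting items problem [6], which has no polynomial-time constant-factor approximation unless P = NP [12].

Our question is similar in spirit to the universal approximations of Jia et al. [9], where square-root bounds also occur. The main external tool is a theorem on committee selection by Jiang, Munagala and Wang [10].

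Section 2 fixes the notation and recalls the single-constraint solution. Section 3 treats one permutation and Sect. 4 treats several. In Sect. 5 we prove the threshold at the factor 2. Section 6 gives examples for badly scaled problems and for minimization, and Sect. 7 lists what remains open.

## 2 OWA Optimization Along a Permutation

We write $[n]=\{1,\dots,n\}$, and $\log$ is the logarithm to base 2. For $x\in\mathbb R^n$, $n\ge2$, let $x^\downarrow$ be its nonincreasing rearrangement. For nonnegative weights $w_1,\dots,w_n$, not all zero, put
$$F_w(x)=\sum_{k=1}^n w_kx^\downarrow_k,\qquad W(k)=w_1+\dots+w_k,\qquad W(0)=0.$$
Since we only study ratios, the weights need not sum to one. The constrained OWA aggregation problem is
$$V(w)=\max_{x\in P}F_w(x),\qquad P=\{x:Ax\le b,\ x\ge0\},\tag{1}$$
where $A$ is a real $m\times n$ matrix.

Throughout, $P$ is nonempty and bounded. Put $u_i=\max_{x\in P}x_i$. We assume $u_i>0$, since a variable that vanishes on $P$ can be deleted together with the last weight. Let
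$$\Delta=\max_iu_i\big/\min_iu_i.$$
We call the problem *well scaled* if $\Delta\le n$.

To a permutation $\sigma\in S_n$ we associate the linear program
$$V_\sigma(w)=\max\sum_{k=1}^n w_ky_k\tag{2}$$
subject to
$$x\in P,\qquad y_1\ge\dots\ge y_n\ge0,\qquad y_k\le x_{\sigma_k}\quad(k\in[n]).$$
The constraints imply $x^\downarrow\ge y$. Hence (2) produces a point $x\in P$ with $F_w(x)\ge V_\sigma(w)$. For one constraint it solves (1) exactly.

**Theorem 1 ([3]).** *Let the only constraint be $\alpha_1x_1+\dots+\alpha_nx_n\le1$, and let $0<\alpha_{\sigma_1}\le\dots\le\alpha_{\sigma_n}$. Then, for all weights,*
$$V(w)=V_\sigma(w)=\max_{k\in[n]}\frac{W(k)}{\alpha_{\sigma_1}+\dots+\alpha_{\sigma_k}}.$$

In general, the *loss* of a nonempty set $\Sigma\subseteq S_n$ is
$$\sup_w\frac{V(w)}{\max_{\sigma\in\Sigma}V_\sigma(w)}\ge1.$$
Let $\rho_N(n)$ be the supremum, over well-scaled problems with at most $n$ variables, of the least loss of a set of at most $N$ permutations.

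Define the down-closure of $P$ and its gauge by
$$D=\{z:0\le z\le x\text{ for some }x\in P\},\qquad \|z\|=\min\{t\ge0:z\in tD\}\quad(z\ge0).$$
The gauge is monotone, subadditive and positively homogeneous, and
$$\|z\|\le\sum_i z_i/u_i.\tag{3}$$
We say that $\sigma$ *sorts* $z$ if $z_{\sigma_1}\ge\dots\ge z_{\sigma_n}$. Then $V(w)$ is the maximum of $F_w$ on $D$, and $V_\sigma(w)$ is its maximum on the points of $D$ sorted by $\sigma$. Therefore
$$F_w(z)\le\|z\|\,V_\sigma(w)\quad\text{whenever $\sigma$ sorts }z\ge0.\tag{4}$$
Let $x^\sigma$ be the rearrangement of $x$ that is sorted by $\sigma$. The loss of $\sigma$ is the best constant in a rearrangement inequality.

**Proposition 1.** *The loss of $\sigma$ is the least $\rho$ such that $\|x^\sigma\|\le\rho\|x\|$ for all $x\ge0$.*

*Proof.* Let $Y$ be the down-closure of the set of vectors $y$ feasible in (2). It is compact, convex and down-closed. By separation, a vector $y\ge0$ lies in $Y$ if and only if $w\cdot y\le V_\sigma(w)$ for all weights $w$. Take $y=x^\downarrow/\rho$ with $x\in D$. We obtain that $\|x^\sigma\|\le\rho$ if and only if $F_w(x)\le\rho V_\sigma(w)$ for all $w$. ∎

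When proving upper bounds, we rescale all variables by a common factor so that $\max_iu_i=1$. Put
$$L=\lceil\log(n\Delta)\rceil+1,\qquad k_l(z)=|\{i:z_i\ge2^{-l}\}|\quad(l=0,\dots,L-1).$$
We call these indices $l$ *levels*. For each level choose $g^l\in D$ maximizing $k_l$. By (3), the constant vector with entries $2^{1-L}$ lies in $D$, so $k_{L-1}(g^{L-1})=n$.

For $k\in[n]$, let $l(k)$ be the least level $l$ with $k\le k_l(g^l)$. Minimality, or $x_i\le1$ when $l(k)=0$, gives
$$x^\downarrow_k<2^{1-l(k)}\qquad(x\in D).\tag{5}$$

## 3 Maximizing with a Single Permutation

We use the following form of [10, Theorem 1]. There are $L$ voters and finitely many candidates with positive costs. A committee is a set of candidates, and its cost is the sum of their costs. Each voter has a complete and transitive preference over committees, and weakly prefers a committee to its subsets. Then for every $\beta>0$ there is a committee $S$ of cost at most $\beta$ such that, for every committee $S'$ of cost $\beta'>0$, fewer than $32L\beta'/\beta$ voters strictly prefer $S'$ to $S$.

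We apply it with the levels as voters.

**Proposition 2.** *For every $\beta>0$ there is $Z\ge0$ with $\|Z\|\le\beta$ such that*
$$|\{l:k_l(z)>k_l(Z)\}|\le32L\|z\|/\beta\qquad\text{for all }z\ge0.$$

*Proof.* The candidates are the nonzero vectors with entries in $\{0,1,\frac12,\dots,2^{1-L}\}$, and the cost of a candidate is its gauge. Voter $l$ ranks committees by the value of $k_l$ at the sum of their members. Let $Z$ be the sum of the members of $S$.

Round the entries of $z$ down to the allowed values. This preserves every $k_l(z)$ and does not increase the gauge. If the result is zero, there is nothing to prove. Otherwise take it as the only member of $S'$. ∎

**Proposition 3.** *Every problem (1) has a permutation of loss $O(\sqrt{L\log L})$.*

*Proof.* Take $Z$ from Proposition 2, with $\beta\ge1$. Call a position $k$ *covered* if $k\le k_{l(k)}(Z)$, and put
$$E_k=\begin{cases}\{i:Z_i\ge2^{-l(k)}\}&\text{if $k$ is covered},\\ \{i:g^{l(k)}_i\ge2^{-l(k)}\}&\text{otherwise.}\end{cases}$$
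In both cases $|E_k|\ge k$. So we can successively choose $\sigma_k\in E_k\setminus\{\sigma_1,\dots,\sigma_{k-1}\}$.

Let $x\in D$. Let $a_l$ be the maximum of $2^lx^\downarrow_k$ over the uncovered positions $k$ with $l(k)=l$, an empty maximum being zero. By (5) we have $a_l<2$, and $x^\downarrow_k\le2Z_{\sigma_k}$ for covered $k$. Thus
$$x^\sigma\le2Z+\sum_la_lg^l,\qquad\text{and so}\qquad\|x^\sigma\|\le2\beta+\sum_la_l.$$

Suppose that $a_l\ge t>0$. Then some uncovered $k$ with $l(k)=l$ has $x_k^\downarrow/t\ge2^{-l}$, whence $k_l(x/t)\ge k>k_l(Z)$. By Proposition 2 this happens for at most $32L/(\beta t)$ levels. Splitting the following integral at $1/\beta$, we get
$$\sum_la_l=\int_0^2|\{l:a_l\ge t\}|\,dt\le\frac L\beta+\frac{32L}\beta\ln(2\beta).$$
Take $\beta=\sqrt{L\log L}$ and apply Proposition 1. ∎

We now show that the logarithm produced by this integral is necessary. The following construction will also be used in Sect. 4.

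Let $K\ge1$ and $0\le R\le K$ be integers. Let $\mathcal P$ be a nonempty set of at most $3^K$ nonzero vectors in $\{0,1,\frac12,\dots,2^{-R}\}^K$, called *patterns*. Put $Q=|\mathcal P|\,2^{K+R+1}$. For each pattern $p$ and each $j\in[K]$ with $p_j>0$, create a *cell* of $Q8^j$ new variables. This cell has *scale* $j$, *height* $2^{-j}p_j$ and *quota* $2^j/p_j$. A scale is *active* if it has a cell. The number of variables is at most
$$|\mathcal P|\,Q\,8^{K+1}\le16\cdot288^K\le2^{13K}.$$

To form a constraint, choose one cell of every pattern, and choose in each of these cells as many variables as its quota. Require the sum of all chosen variables to be at most 1. We impose all constraints of this form. Then $A$ is a 0–1 matrix, $b=\mathbf 1$ and $\Delta=1$. Moreover,
$$\|x\|=\sum_{p\in\mathcal P}\lambda_p(x),$$
where $\lambda_p(x)$ is the largest sum that can be chosen in this way from a cell of $p$.

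Let $x(p)$ be equal to the height on every cell of $p$ and to zero elsewhere. Then
$$\|x(p)\|=1,\qquad x(p)^\downarrow_{Q8^j}\ge2^{-j}p_j\quad\text{for active }j.\tag{6}$$

**Proposition 4.** *Fix a permutation $\sigma$ and an active scale $j$. There are an integer $d=d(j)$ and a set $J_j\subseteq\mathcal P$ with $2^d|J_j|=2^{|d|}$ such that every $p\in J_j$ has a cell of scale $j+d$ and satisfies*
$$\lambda_p(z)\ge\frac{2^{j+d}}{p_{j+d}}\,z^\downarrow_{Q8^j}\qquad\text{for all $z\ge0$ sorted by }\sigma.$$

*Proof.* Let $S$ consist of the first $Q8^j$ variables of $\sigma$. Call a cell *occupied* if the number of its variables in $S$ is at least its quota. The stated inequality holds whenever the cell of $p$ at scale $j+d$ is occupied. So it suffices to find one occupied cell of scale at least $j$, or $4^e$ occupied cells of scale $j-e$ for some $e\ge1$.

The quotas of all cells sum to less than $Q$. If neither alternative held, we would have
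$$|S|<Q+Q\sum_{e=1}^{j-1}4^e8^{j-e}=Q+Q(8^j-2\cdot4^j)<Q8^j,$$
a contradiction. ∎

We can now determine the loss of a single permutation.

**Theorem 2.** *For $n\ge4$,*
$$\rho_1(n)=\Theta\big(\sqrt{\log n\,\log\log n}\big).$$
*The lower bound holds for 0–1 matrices with $b=\mathbf 1$.*

*Proof.* The upper bound is Proposition 3. For the lower bound let $R\ge1$, $q=2^{R+1}$ and $K=2Rq^2$. Consider the intervals
$$B_r=\{2(r-1)q^2+1,\dots,(2r-1)q^2\}\qquad(r\in[R]).$$
Each has $q^2$ elements, and elements of different intervals differ by more than $q^2$.

The patterns are all vectors that have, in each $B_r$, exactly $q2^{-r}$ entries equal to $1$ and exactly $q2^r$ entries equal to $2^{-r}$, and whose other entries are zero. There are at most $3^K$ patterns and exactly $Rq^2$ active scales. We show that every $\sigma$ has loss at least $Rq/12$.

Suppose first that $|d(j)|>q^2$ for some active $j$. Take a pattern $y$ with $y_j=1$. Proposition 4 and (6) give $\|x(y)^\sigma\|\ge2^{|d(j)|}\ge Rq$, as required.

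Otherwise $j$ and $j+d(j)$ always lie in the same interval. Since $\sum_{d\in\mathbb Z}2^{-|d|}=3$, there is a $d$ such that $I=\{j:d(j)=d\}$ satisfies
$$2^{|d|}|I|\ge Rq^2/3.$$
For patterns $p$ and $y$ put
$$I_p=\{j\in I:p\in J_j\},\qquad M_p(y)=\max_{j\in I_p}\frac{y_j}{p_{j+d}},$$
with $M_p(y)=0$ if $I_p$ is empty. Proposition 4 and (6) give
$$\|x(y)^\sigma\|\ge2^d\sum_pM_p(y).\tag{7}$$

Fix $p$ and choose $y\in\mathcal P$ uniformly at random. Give $j\in I_p\cap B_r$ the *type* $t=2^{-r}$ if $p_{j+d}=1$, and the type $t=2^r$ if $p_{j+d}=2^{-r}$. By the definition of the patterns, the number $n_t$ of indices of type $t$ is at most $qt$.

Let $\mathcal E_t$ be the event that $y_j/p_{j+d}=t$ for some index $j$ of type $t$. For $t=2^{-r}$ this asks that $y_j=2^{-r}$, and for $t=2^r$ it asks that $y_j=1$. In both cases the required value occupies a uniformly random subset of $B_r$ of relative size $1/(qt)$. Hence
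$$\Pr(\mathcal E_t)\ge1-\Big(1-\frac1{qt}\Big)^{n_t}\ge1-e^{-n_t/(qt)}\ge\frac{n_t}{2qt}.$$
The types are distinct powers of 2, so the largest member of any set of types is at least half of their sum. Consequently
$$\mathbb E\,M_p(y)\ge\frac12\sum_tt\Pr(\mathcal E_t)\ge\frac{|I_p|}{4q}.$$
Since $2^d\sum_p|I_p|=2^{|d|}|I|$, inequality (7) yields $\mathbb E\|x(y)^\sigma\|\ge Rq/12$. By (6) and Proposition 1, the loss is at least $Rq/12$.

For large $n$, choose the largest $R$ with $2^{13K}\le n$. Then $K=\Theta(\log n)$, $R=\Theta(\log\log n)$ and $Rq=\sqrt{RK/2}$. For bounded $n$ it suffices that every loss is at least 1. ∎

Since Proposition 3 is a rearrangement inequality, its permutation gives the same guarantee for every monotone, symmetric and positively homogeneous objective.

Its proof does not give a polynomial-time algorithm. For nonnegative matrices, a weaker bound can be reached efficiently by the rounding approach used for a single position in [6].

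**Proposition 5.** *If $A\ge0$ is rational and $b=\mathbf 1$, a randomized polynomial-time algorithm finds, with probability at least $1/2$, a permutation of loss at most $4L+2\ln(2m)$.*

*Proof.* For each level $l$, maximize $\sum_i\xi_i$ subject to $2^{-l}A\xi\le\mathbf 1$, $\xi\in[0,1]^n$, and $\xi_i=0$ whenever $u_i<2^{-l}$. The value is at least $k_l(g^l)$. Scale $\xi$ down so that its sum is the integer part of this value.

Srinivasan's rounding [17] samples a set $T_l$ with $|T_l|=\sum_i\xi_i$ and $\Pr(T\subseteq T_l)\le\prod_{i\in T}\xi_i$ for all $T\subseteq[n]$. Sample independently for each level and put $Z=\sum_l2^{-l}\mathbf 1_{T_l}$.

We have $2^{-l}A_{ji}\le1$ whenever $\xi_i>0$. Expanding the exponential as a product therefore gives $\mathbb E\,e^{(AZ)_j}\le e^{(e-1)L}$ for each row $j$. By Markov's inequality, $\|Z\|\le2L+\ln(2m)$ with probability at least $1/2$. Finally, (5) gives $x^\downarrow\le2Z^\downarrow$ for all $x\in D$, so a permutation sorting $Z$ has loss at most $2\|Z\|$. ∎

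## 4 Maximizing with Several Permutations

We begin with the classical greedy bound for dominating sets in tournaments (see [15]), in the form that we need.

**Proposition 6.** *Let $\kappa_0,\dots,\kappa_{H-1}$ map a set $X$ to $\{0,\dots,n\}$, and let $\pi_0,\dots,\pi_{H-1}\ge0$. There is $X_\pi\subseteq X$ with $|X_\pi|\le1+H\log(n+1)$ such that, for every $x\in X$, some $z\in X_\pi$ satisfies*
$$\sum_{l:\ \kappa_l(z)\ge\kappa_l(x)}\pi_l\ \ge\ \frac12\sum_l\pi_l.$$

*Proof.* Keep one representative for each of the at most $(n+1)^H$ values of $(\kappa_l)_l$. Say that $z$ beats $x$ if the inequality holds. Every point beats itself, and of any two points at least one beats the other. So some point beats at least half of the points. Select it, delete the points it beats, and repeat. ∎

**Proposition 7.** *Every problem (1) has*

*(i) a set of at most two permutations with loss at most $46\sqrt L$;*

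*(ii) for each $s\in[L]$, a set of at most $(5L/s)^{4s}$ permutations with loss at most $516\sqrt{L/s}$.*

*Proof.* For given weights put $\Phi(z)=\sum_l2^{-l}W(k_l(z))$. Summing a geometric series at each position gives
$$\Phi(z)\le2F_w(z)\quad(z\ge0),\qquad F_w(z)\le\Phi(z)+2^{1-L}W(n)\quad(z\in D).$$
The last term is the value of $\Phi$ at the constant vector with entries $2^{1-L}$, which lies in $D$. Hence a maximizer $x$ of $\Phi$ on $D$ satisfies $V(w)\le2\Phi(x)$. Put $a_l=2^{-l}W(k_l(x))$.

Take $Z$ from Proposition 2 and let $\sigma$ sort $Z$. Neither depends on the weights. The set $B=\{l:k_l(x)>k_l(Z)\}$ has at most $32L/\beta$ elements, and (4) gives
$$V(w)\le2\Phi(Z)+2\sum_{l\in B}a_l\le4\beta V_\sigma(w)+2\sum_{l\in B}a_l.\tag{8}$$

(i) The second permutation comes from the doubling method of incremental optimization (see [14]). Choose successively distinct indices $\tau_k$ with $g^{l(k)}_{\tau_k}\ge2^{-l(k)}$.

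If $k\le k_l(x)$, then $l(k)\le l$. So the vector equal to $2^{-l}$ on the first $k_l(x)$ variables of $\tau$, and zero elsewhere, is at most $\sum_{j\le l}2^{j-l}g^j$. Its gauge is at most 2, and (4) gives $a_l\le2V_\tau(w)$. By (8), the loss of $\{\sigma,\tau\}$ is at most $4\beta+128L/\beta$. Take $\beta=\sqrt{32L}$.

(ii) Take $\beta=\sqrt{L/s}$. Apply Proposition 6 to $X=D$ and the maps $k_l$, for every nonnegative integer vector $\pi$ with sum at most $2s$. Our set consists of $\sigma$ and one sorting permutation for each selected point. Since $\log(n+1)\le L$ and $(5L/s)^s\ge5L$, its size is at most
$$1+(1+L^2)\binom{L+2s}{2s}\le(5L)^2(5L/s)^{2s}\le(5L/s)^{4s}.$$

Let $a>0$ be the sum of the $s$ largest numbers $a_l$. As $|B|\le32\beta s$, we have $\sum_{l\in B}a_l\le32\beta a$. Put $\pi_l=\lfloor2sa_l/a\rfloor$ on those $s$ levels and $\pi_l=0$ elsewhere. Then $s\le\sum_l\pi_l\le2s$, so some $z\in X_\pi$ satisfies
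$$2F_w(z)\ge\Phi(z)\ge\sum_{l:\ k_l(z)\ge k_l(x)}a_l\ge\frac a{2s}\cdot\frac s2=\frac a4.$$
Now (8) gives $V(w)\le4\beta V_\sigma(w)+512\beta F_w(z)$, and (4) completes the proof. ∎

For the lower bound we take the patterns from a code, using the encoding of Kautz and Singleton [13] with gaps between the blocks.

**Proposition 8.** *Let $q\ge2$ and $k\ge s/q$. Suppose that there are more than $2Nsq^3$ maps $[s]\to\mathbb Z_q$ such that the difference of any two distinct maps takes each value at most $k$ times. Then there is a problem with a 0–1 matrix, $b=\mathbf 1$ and at most $2^{26sq}$ variables in which any $N$ permutations have loss at least $s/(4k)$.*

*Proof.* Use the construction of Sect. 3 with $K=2sq$ and $R=0$. Identify each map $f$, with values written as $0,\dots,q-1$, with the indicator vector of
$$T_f=\{2q(i-1)+f(i)+1:i\in[s]\}.$$
There are at most $q^s\le3^K$ patterns. For $f\ne g$ and $|d|\le q$, the set $(T_f+d)\cap T_g$ has at most $k$ elements, since each of them comes from an index $i$ with $g(i)-f(i)=d$.

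Given $N$ permutations, mark all patterns in their sets $J_j$ with $|d(j)|\le\log q$. At most $NKq^2=2Nsq^3$ patterns are marked, so some $f$ is unmarked. Put weight $2^j$ at position $Q8^j$ for every $j\in T_f$, and zero elsewhere. By (6), $V(w)\ge s$.

Let $z\in D$ be sorted by one of the given permutations. Proposition 4 gives
$$2^jz^\downarrow_{Q8^j}\le2^{-|d(j)|}\sum_{g\in J_j}\lambda_g(z),$$
and $\sum_g\lambda_g(z)\le1$. Hence the scales with $|d(j)|>\log q$ contribute at most $s/q$ to $F_w(z)$. The others contribute at most
$$\sum_{g\ne f}\lambda_g(z)\sum_{|d|\le\log q}2^{-|d|}\,|(T_f+d)\cap T_g|\le3k.$$
Thus $F_w(z)\le4k$. ∎

**Theorem 3.** *Let $n\ge4$, $N\ge2$ and $\theta=2+\log n/\log N$.*

*(i) For every fixed $a\ge1$, if $N\le(\log n)^a$, then $\rho_N(n)=\Theta(\sqrt{\log n})$.*

*(ii) There are absolute constants $c,C>0$ such that $c\sqrt\theta\le\rho_N(n)\le C\sqrt{\theta\log\theta}$.*

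*The lower bounds hold for 0–1 matrices with $b=\mathbf 1$.*

*Proof.* In the lower bounds we may assume that $n$ is large. Put $K_0=(\log n)/13$. Proposition 8 uses at most $n$ variables if $2sq\le K_0$.

(i) The upper bound is Proposition 7(i). For the lower bound let $q$ be the largest prime with $2q^2\le K_0$. By Bertrand's postulate, $q=\Theta(\sqrt{\log n})$. Put $s=q$ and fix an integer $k>2a+4$.

Take the $q^k$ polynomials over $\mathbb Z_q$ of degree at most $k$ with zero constant term. The difference of two of them is nonconstant, so it takes each value at most $k$ times. For large $n$ we have $k<q$ and $q^k>2Nq^4$. Proposition 8 gives loss at least $q/(4k)$.

(ii) For the upper bound, note that $L\le3\log n$ in a well-scaled problem. Put $\gamma=C_1\theta\log\theta$, where the constant $C_1$ is so large that $24\log(5\gamma)/\gamma\le1/\theta$ for all $\theta\ge2$. If $L\le\gamma$, use Proposition 7(i). Otherwise use Proposition 7(ii) with $s=\lceil L/\gamma\rceil\le2L/\gamma$. The loss is at most $516\sqrt\gamma$, and the logarithm of the number of permutations is at most
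$$\frac{8L}\gamma\log(5\gamma)\le\frac{\log n}\theta\le\log N.$$

For the lower bound we may assume $N\ge\log n$, by (i). Put $q=\lfloor\sqrt{K_0/(4\log N)}\rfloor$. If $q<6$, then $\theta$ is bounded and there is nothing to prove. Otherwise let $s=\lfloor K_0/(2q)\rfloor$ and $k=\lceil6s/q\rceil$. Then $s/q\ge\log N$, so
$$6\log N\le k\le\min\{s,\,7s/q\}.$$
For a fixed map $f$, the proportion of maps $g$ such that $g-f$ takes some value at least $k$ times is at most
$$q\binom skq^{-k}\le q\Big(\frac{es}{kq}\Big)^k\le q2^{-k}.$$
Greedy selection therefore gives at least $2^k/q\ge N^6/q$ maps with the required differences. This exceeds $2Nsq^3$, because $2sq\le N$ and $q^2\le N$. Proposition 8 gives loss at least $q/28=\Omega(\sqrt\theta)$. ∎

In particular, a loss bounded by a constant requires $n^{\Omega(1)}$ permutations in the worst case.

## 5 A Formula of Polynomial Length for the Optimal Value

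Theorem 1 lists $n$ feasible points, one of which is optimal whatever the weights. We now find the best factor that a list of polynomial length can guarantee under arbitrary constraints.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there are $C_\varepsilon,c_\varepsilon>0$ with the following properties.*

*(i) Every problem (1) has points $x^1,\dots,x^N\in P$, with $N\le(n\Delta)^{C_\varepsilon}$, such that for all weights*
$$\frac{V(w)}{2+\varepsilon}\le\max_{i\in[N]}\sum_{k=1}^nw_k(x^i)^\downarrow_k\le V(w).$$

*(ii) The factor $2+\varepsilon$ in (i) can be replaced by $1+\varepsilon$ if $N\le n^{C_\varepsilon\log(n\Delta)}$ is allowed.*

*(iii) For all sufficiently large $n$ and all $N\le n^{c_\varepsilon\log n}$, we have $\rho_N(n)\ge2-\varepsilon$.*

By (4), the permutations that sort a list of points do at least as well as the points themselves. So (i) and (ii) also hold for permutations, and (iii) also holds for lists of points.

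*Proof of (i) and (ii).* Let $\delta\in(0,1)$ be small in terms of $\varepsilon$. Put $t_l=(1+\delta)^{-l}$ for $0\le l<H$, where $H$ is least with $t_{H-1}\le\delta/(n\Delta)$, and put $t_H=0$. Then $H=O_\delta(\log(n\Delta))$. For $z\in P$ define
$$\kappa_l(z)=|\{i:z_i\ge t_l\}|,\qquad\Psi(z)=\sum_{l<H}(t_l-t_{l+1})W(\kappa_l(z)).$$
Thus $\Psi(z)$ is the value of $F_w$ after rounding the entries of $z$ down to the numbers $t_l$. By (3), $V(w)\ge W(n)/(n\Delta)$. Therefore
$$\Psi(z)\le F_w(z)\le(1+\delta)\Psi(z)+\delta V(w),$$
and an optimal point $x$ satisfies $\Psi(x)\ge\frac{1-\delta}{1+\delta}V(w)$. Keeping one point for each of the at most $(n+1)^H$ values of $(\kappa_l)_l$ proves (ii).

For (i), apply Proposition 6 to $X=P$ for every nonnegative integer vector $\pi$ with sum at most $H/\delta$. This selects at most
$$2^{H+H/\delta}\big(1+H\log(n+1)\big)=(n\Delta)^{O_\delta(1)}$$
points. Let $a_l$ be the terms of $\Psi(x)$ and put $\pi_l=\lfloor Ha_l/(\delta\Psi(x))\rfloor$. Then $(1-\delta)H/\delta\le\sum_l\pi_l\le H/\delta$. Hence some selected point $z$ satisfies
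$$F_w(z)\ge\Psi(z)\ge\frac{\delta\Psi(x)}H\cdot\frac12\sum_l\pi_l\ge\frac{(1-\delta)^2}{2(1+\delta)}V(w).\qquad∎$$

*Proof of (iii).* Put $M=\lceil16/\varepsilon\rceil$, $q=\lfloor n^{1/3}\rfloor$ and $K=\lfloor\log q/\log M\rfloor$. A *block* consists of $q^2$ *common* variables, numbered from 1 to $q^2$, and $q$ *private* variables, labelled by $[q]$. For $a\in[q]$, let $G_a$ consist of the first $a^2$ common variables and the private variable labelled $a$.

Take $2K$ blocks. Let $P$ be the set of $x\ge0$ for which there are probability distributions $\mu_1,\dots,\mu_K$ on $[q]$ such that
$$x_v\le M^{-l}\big(M^{-1}+\mu_i\{a:v\in G_a\}\big)\qquad\text{for $v$ in block }l=2i-1,$$
$$x_v\le M^{-l}\big(M^{-1}+\mu_i\{a:v\in G_{q+1-a}\}\big)\qquad\text{for $v$ in block }l=2i.$$
This set is a down-closed projection of a polytope, so it has the form (1) and $P=D$. It has $2K(q^2+q)\le n$ variables for large $n$. It is well scaled, because $\Delta=M^{2K-1}\le q^2$.

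For $f:[K]\to[q]$ put $f_{2i-1}=f(i)$ and $f_{2i}=q+1-f(i)$. Let $w^f$ have weight $M^l$ at the position
$$r_l=(l-1)(q^2+q)+f_l^2+1\qquad(l\in[2K])$$
and zero elsewhere. Concentrate each $\mu_i$ on $f(i)$ and take all variables at their upper bounds. Then the first $l-1$ blocks, and the set $G_{f_l}$ in block $l$, have entries at least $M^{-l}$. Hence $V(w^f)\ge2K$.

Let $z\in P$ be sorted by $\sigma$, with distributions $\mu_1,\dots,\mu_K$, and put $s_l=M^lz^\downarrow_{r_l}-2/M$. Let $h_\sigma(i)$ be the label of the private variable of block $2i-1$ that comes first in $\sigma$. Fix $i$, and write $a=f(i)$, $a'=h_\sigma(i)$ and $\mu=\mu_i$. We claim that
$$s_{2i-1}\le\mu\{t:t\ge a\},\quad\text{and}\quad s_{2i-1}\le\mu\{t:t>a\}\ \text{ or }\ s_{2i-1}\le\mu\{a'\}.\tag{9}$$

Let $S$ be the set of the first $r_{2i-1}$ variables of $\sigma$. If $S$ meets a later block, then $s_{2i-1}\le0$ and (9) holds. Otherwise $S$ contains at least $a^2+1$ variables $v$ of block $2i-1$, and each of them gives $s_{2i-1}\le\mu\{t:v\in G_t\}$. The union of the sets $G_t$ with $t<a$ has only $a^2-a$ elements, which proves the first inequality. If all these variables are common, one of them has number greater than $a^2$, which gives the first alternative. If one is private, then $S$ contains the variable labelled $a'$, which gives the second.

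The same argument in block $2i$ gives, for some $a''\in[q]$,
$$s_{2i}\le\mu\{t:t\le a\},\quad\text{and}\quad s_{2i}\le\mu\{t:t<a\}\ \text{ or }\ s_{2i}\le\mu\{a''\}.\tag{10}$$

Suppose that $s_{2i-1}+s_{2i}>1$. Then the first alternative fails in both (9) and (10). So $\mu\{a'\}+\mu\{a''\}>1$, which forces $a'=a''$. If $a'>a$, the first alternative in (9) would hold, and if $a'<a$, the one in (10) would hold. Thus $a'=a$. Since always $s_{2i-1}+s_{2i}\le2$, we obtain
$$V_\sigma(w^f)\le K+4K/M+|\{i:h_\sigma(i)=f(i)\}|.$$

For uniformly random $f$, the last term exceeds $\varepsilon K/4$ with probability at most $2^Kq^{-\varepsilon K/4}=n^{-\Omega_\varepsilon(\log n)}$. So, for small $c_\varepsilon$ and any set of at most $n^{c_\varepsilon\log n}$ permutations, some $f$ satisfies $V_\sigma(w^f)\le(1+\varepsilon/2)K$ for all of them. Their loss is at least $2/(1+\varepsilon/2)\ge2-\varepsilon$. ∎

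## 6 Examples for Badly Scaled Problems and for Minimization

Some assumption on $\Delta$ is needed in Theorem 2. Without one we have the following bounds.

**Proposition 9.** *Every problem (1) has a permutation of loss at most $\min\{m,\sqrt n\}$.*

*Proof.* A vertex of $P$ has at most $m$ nonzero entries, so $\sum_ix_i/u_i\le m$ on $D$. If $\sigma$ sorts $(u_i)$, then (3) and the classical rearrangement inequality give $\|x^\sigma\|\le\sum_ix_i^\sigma/u_i\le m$ for $x\in D$.

For the other bound, consider the symmetric convex body $D'=\{z:|z|\in D\}$. By John's theorem [11], its unique inscribed ellipsoid $E$ of largest volume satisfies $D'\subseteq\sqrt n\,E$. By uniqueness, $E$ is invariant under sign changes, so $E=\{z:\sum_iz_i^2/a_i^2\le1\}$ for some $a_i>0$. If $\sigma$ sorts $(a_i)$, then $\|x^\sigma\|^2\le\sum_i(x_i^\sigma)^2/a_i^2\le\sum_ix_i^2/a_i^2\le n$ for $x\in D$. ∎

*Example 1.* The bound $m$ is optimal, and so is the order $\sqrt n$. Divide the variables into numbered groups and assign each variable to one row. Give a variable of group $l$ the coefficient $M^l$ in its row and zero elsewhere. Let $b=\mathbf 1$ and let $M$ be large.

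If $\sigma$ does not list the groups in order, the vector equal to $M^{-l}$ on each group $l$ shows that the loss is at least $M/n$. Otherwise call the first variable of each group its leader.

Suppose that $t$ leaders lie in one row, and that their groups have representatives in $t$ distinct rows. Give the representative from group $l$ the value $M^{-l}$, and give every other variable of any group $l$ the value $M^{-l-1/2}$. This vector satisfies $\|x\|\le1+n/\sqrt M$ and $\|x^\sigma\|\ge t$. So the loss is at least $t-o(1)$ as $M\to\infty$.

With $m(m-1)+1$ groups, each having one variable in every row, the pigeonhole principle gives $t=m$. Alternatively, take one group for each pair of rows, with one variable in each of the two. Then $n=m(m-1)$ and some row contains $t\ge(m-1)/2$ leaders. The other variables of their groups lie in distinct rows.

*Example 2.* Consider the minimization of $F_w$ subject to $Ax\ge\mathbf 1$, $x\ge0$. Here the loss of $\sigma$ is the least $\rho\in[1,\infty]$ such that, for all weights, requiring $x$ to be sorted by $\sigma$ raises the minimum by a factor at most $\rho$. For one constraint with positive coefficients, loss 1 is attainable [4].

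Take variables $x_1,x_2,x_3$ and two further groups $T_1,T_2$ of $r$ variables each, so that $n=2r+3$. Impose the six constraints
$$x_i+x_3\ge1,\qquad x_i+\sum_{v\in T_j}x_v\ge1\qquad(i,j\in\{1,2\}).$$

The only feasible support with at most two elements is $\{1,2\}$. Hence the minimum of $x_3^\downarrow$ is zero, while its minimum along $\sigma$ is positive unless $\{\sigma_1,\sigma_2\}=\{1,2\}$. In the latter case, the constraint $x_{\sigma_2}+x_3\ge1$ forces $x_2^\downarrow\ge1/2$ along $\sigma$. But the point with $x_1=x_2=0$, $x_3=1$ and all other entries $1/r$ is feasible and has $x_2^\downarrow=1/r$.

Every permutation therefore has loss at least $(n-3)/4$. For bounded maximization problems with a 0–1 matrix and $b=\mathbf 1$, Theorem 2 guarantees $O(\sqrt{\log n\log\log n})$.

## 7 Conclusions

The method of ordering the variables before the weights are known extends to every bounded, well-scaled maximization problem, with a loss that does not depend on the number of constraints. We found the exact worst-case order of this loss for one permutation and for two. We also showed that 2 is the threshold factor for polynomially many permutations or feasible points. Since the upper bounds depend only on $\log(n\Delta)$, these conclusions remain valid when $\Delta\le n^a$ for any fixed $a\ge1$. The guarantee for one permutation fails for minimization, although the two problems have parallel solutions under one constraint.

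Two questions remain. The bounds in Theorem 3(ii) differ by a factor $\sqrt{\log\theta}$, and we do not know the exact order for intermediate $N$. We also do not know the best loss attainable in polynomial time. For nonnegative matrices, Proposition 5 gives $O(\log(mn\Delta))$.
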